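\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,array,float}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{model}{Model}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcolumntype{Y}[1]{>{\centering\arraybackslash}m{#1}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\wh}{\widehat}
\newcommand{\Vg}{V^{(\mathrm{GMM})}}
\newcommand{\Vd}{V^{(\mathrm{DGMM})}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}
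\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\sketch}[1]{\par\noindent\textit{Proof sketch.} #1\par\medskip}

\title{Lifted Generalized Method of Moments Estimation for Gaussian Mixture Modeling: Exact Efficiency in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimally weighted generalized method of moments (GMM) through order $L$ in $d$ dimensions uses a weighting matrix with about $d^{2L}$ entries. Zhang, Mickelin, Xu, and Singer [arXiv:2507.20459] replace it by one weight per order. Their estimator, DGMM, has cost linear in $d$ for low-rank Gaussian mixtures and is near-efficient under a structural condition on the moment covariance. We show that for these mixtures no efficiency has to be given up. We introduce lifted GMM (LGMM), which fits the mixture in an estimated subspace and recovers the remaining coordinates by one linear regression. Under the usual identification assumptions, LGMM attains exactly the optimal GMM covariance. It needs no structural condition, does not need the component ranks, and allows additive isotropic noise of known level. With $N$ observations, the result holds in any dimension when there is no noise. With noise it holds for $d=o(N)$, and this range is sharp. For fixed model sizes LGMM takes $O(Nd)$ operations, global optimization included, up to a factor $\log d$ when there is noise and $d$ is close to $N$. For noiseless mixtures with independent supports, four moments make LGMM as efficient as knowing the labels. By contrast, we show that the structural condition of DGMM cannot hold when $d,L\ge2$, and that the loss from one weight per order can be arbitrarily large, whatever the weights.
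\end{abstract}

\section{Introduction}

Moment matching has been used to fit Gaussian mixtures since Pearson \cite{Pea}, and it underlies polynomial-time learning algorithms such as \cite{MV}. Its accuracy depends on how the moment conditions are weighted. Hansen \cite{Han} showed that weighting by the inverse of their covariance $S$ gives the smallest asymptotic covariance, denoted $\Vg$. (Here GMM always stands for the generalized method of moments.) In high dimensions neither $S$ nor the moment tensors can be stored.

Pereira, Kileel, and Kolda \cite{PKK} showed how to evaluate moment-matching objectives without forming the tensors. Zhang, Mickelin, Xu, and Singer \cite{ZMXS} extended this to diagonally-weighted GMM (DGMM), which gives an adaptive weight $w_k$ to the moments of order $k$. For low-rank mixtures, an iteration of DGMM has cost linear in the sample size $N$ and the dimension $d$. Their efficiency theorem \cite[Theorem 4.2]{ZMXS} concerns fixed $d$. Write $S^{(k,k')}$ for the block of $S$ belonging to orders $k$ and $k'$. If
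\begin{equation}\label{eq:old}
\|w_kS^{(k,k)}-I_{d^k}\|_\op+\sum_{k'\ne k}\sqrt{w_kw_{k'}}\,\|S^{(k,k')}\|_\op\le\eta<1\qquad(k=1,\dots,L),
\end{equation}
then $\Vg\preceq\Vd\preceq(1-\eta^2)^{-1}\Vg$. More recently, Balanov, Bendory, and Edidin \cite{BBE} studied signals in full-rank Gaussian noise. They proved that one weight per order matches maximum likelihood up to a relative loss $O(\mathrm{SNR})$. Their analysis also fixes $d$, and the loss vanishes in the limit of zero signal-to-noise ratio (SNR).

Another way to reduce the cost is to project the data onto a principal subspace \cite{VW}. Doss, Wu, Yang, and Zhou \cite{DWYZ} combine projection with a low-dimensional moment fit and obtain minimax rates for location mixtures. Related reductions appear in \cite{HKMSW,HC,LZ}. An estimate confined to the estimated subspace inherits the error of that subspace, however, and to our knowledge none of these methods has been shown to attain $\Vg$. This leaves the following question: can the full accuracy of optimal weighting be obtained at the cost of diagonal weighting, at every SNR, and from far fewer than $d^L$ observations?

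\subsection{Contributions}

We answer this question affirmatively for Model~\ref{model}, which for $\sigma=0$ is the mixture model of \cite{ZMXS}. Our estimator is called lifted GMM (LGMM).

\begin{itemize}
\item \textbf{Statistical aspect.} The optimal influence function splits into a low-dimensional part and an explicit regression term (Theorem~\ref{thm:split}). Using this, we prove that LGMM has asymptotic covariance exactly $\Vg$ (Theorem~\ref{thm:main}). This is the conclusion of \cite[Theorem 4.2]{ZMXS} with $\eta=0$, without condition \eqref{eq:old}, and with unknown ranks. It holds for every linear functional of the parameters, for all $d$ if $\sigma=0$ and for $d=o(N)$ if $\sigma>0$. The latter range is sharp (Proposition~\ref{prop:range}).
\item \textbf{Algorithmic aspect.} The only nonconvex step of LGMM has size independent of $N$ and $d$. For fixed model sizes the whole estimator is computed in essentially linear time (Theorem~\ref{thm:cost}).
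\item \textbf{Comparison with diagonal weighting.} A change of estimator is necessary. Condition \eqref{eq:old} fails whenever $d,L\ge2$, and the ratio $\Tr\Vd/\Tr\Vg$ is unbounded over the model even for the best weights $w_k$ (Proposition~\ref{prop:dgmm}).
\end{itemize}

\begin{model}[Heteroscedastic low-rank Gaussian mixture with optional noise]\label{model}
Let $K\ge2$, $R\ge1$, $b>0$ and $\sigma\ge0$ be known. Let $\Theta_d$ be the compact set of tuples $\theta=(\pi_j,\mu_j,\Sigma_j)_{j=1}^K$ in which $\pi$ is a probability vector, $\mu_j\in\R^d$, and
\[
\Sigma_j\succeq0,\qquad\rank\Sigma_j\le R,\qquad\|\mu_j\|^2+\Tr\Sigma_j\le b^2 .
\]
Put $P_\theta=\sum_j\pi_j\,\cN(\mu_j,\Sigma_j+\sigma^2I_d)$. We observe independent $y_1,\dots,y_N\sim P_{\theta^\star}$. The true parameter $\theta^\star$ has positive weights and satisfies the last inequality strictly. Its ranks $R_j\in\{0,\dots,R\}$ are unknown.
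\end{model}

\subsection{Main results}

Table~\ref{tab} compares the three estimators.

\begin{table}[H]
\centering\small
\begin{tabular}{|Y{0.17\linewidth}|Y{0.19\linewidth}|Y{0.25\linewidth}|Y{0.27\linewidth}|}
\hline
&\textbf{GMM}&\textbf{DGMM}&\textbf{LGMM}\\\hline
\textbf{Asymptotic covariance}&$\Vg$&$\preceq(1-\eta^2)^{-1}\Vg$ under \eqref{eq:old}&$\Vg$ (Theorem~\ref{thm:main})\\\hline
\textbf{Dimension}&fixed&fixed&arbitrary if $\sigma=0$; $o(N)$ if $\sigma>0$\\\hline
\textbf{Cost per iteration}&$\Omega(d^{2L})$&$O(Nd)$&$O(1)$\\\hline
\textbf{Overall cost}&$\Omega(Nd^{2L})$&$O(Nd)$ for a bounded number of local iterations&$O(Nd)$ with global minimization (Theorem~\ref{thm:cost})\\\hline
\end{tabular}
\caption{Guarantees for fixed $K,R,L$. GMM is implemented directly, and DGMM uses a fixed number of landmarks. If $\sigma>0$ and $d\log^2d>N$, the overall cost of LGMM is $O(Nd\log d)$.}\label{tab}
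\end{table}

\subsection{Outline}

Section~\ref{sec:prelim} defines the efficiency bound and Section~\ref{sec:est} the estimator. Section~\ref{sec:results} states the theorems, and Section~\ref{sec:compare} quantifies the loss from diagonal weighting. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Unmarked norms are Euclidean or Frobenius, including those of tuples $\theta$, and $\|a\|_W^2=\langle a,Wa\rangle$. The polynomials of degree at most $k$ form the space $\cP_k$. ``With high probability'' means with probability tending to one. Unless stated otherwise, $\pi_j,\mu_j,\Sigma_j$ and expectations refer to $\theta^\star$, and $\E_j$ is expectation under component $j$.

\subsection{Latent representation and the core}

Write $\Sigma_j=V_jV_j^\top$ with $V_j\in\R^{d\times R_j}$, and let $B=[\mu_1,V_1,\dots,\mu_K,V_K]$. Then
\begin{equation}\label{eq:latent}
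y=B\zeta+\sigma\varepsilon,\qquad\varepsilon\sim\cN(0,I_d)\text{ independent of }\zeta .
\end{equation}
The latent vector $\zeta$ has $K$ blocks. Given the label $h=j$, block $j$ is $(1,\xi)$ with $\xi\sim\cN(0,I_{R_j})$, and the other blocks vanish. In particular $\E\zeta\zeta^\top\succ0$.

Near $\theta^\star$, the parameters with ranks $R_1,\dots,R_K$ form a smooth manifold. Its tangent space $T$ consists of the vectors
\[
v=(\dot\pi_j,0,0)_j+\Lambda(\dot B),\qquad\sum_j\dot\pi_j=0,\qquad
\Lambda(\dot B):=(0,\ \dot\mu_j,\ \dot V_jV_j^\top+V_j\dot V_j^\top)_j .
\]

A matrix $U$ acts on tuples by $U\theta=(\pi_j,U\mu_j,U\Sigma_jU^\top)_j$. Put
\[
r=\min\{d,\,K(R+1)\}.
\]
Since $\rank B\le r$, we can write $B=U^\star B_0$ and $\theta^\star=U^\star\vartheta^\star$, where $U^\star\in\R^{d\times r}$ has orthonormal columns and $\vartheta^\star\in\Theta_r$. We call $U^\star$ an \emph{embedding} and $\vartheta^\star$ the \emph{core}. Objects belonging to the core, such as $B_0$, $T_0$ and $\Lambda_0$, carry the subscript $0$.

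\subsection{Moments and identification}

Fix $L\ge2$. The feature vector $\Phi(y)=(y,y^{\otimes2},\dots,y^{\otimes L})$ lies in the direct sum $\cE$ of the spaces of symmetric tensors of orders $1,\dots,L$. Let $M(\theta)=\E_\theta\Phi(y)$ and $S=\Cov\Phi(y)$. Let $G:T\to\cE$ be the differential of $M$ at $\theta^\star$. We use the symbols $\Phi$, $M$ and $\cE$ in every dimension.

\begin{definition}[Identification]
The parameter $\theta^\star$ is \emph{identified} if $G$ is injective and every $\theta\in\Theta_d$ with $M(\theta)=M(\theta^\star)$ is a relabeling of $\theta^\star$.
\end{definition}

These are the local and global assumptions of \cite{ZMXS}, read modulo relabelings and rotations of the factors $V_j$. They pass to the core. Indeed, $P_{U^\star\vartheta}$ is the product of $P_\vartheta$ and a fixed Gaussian, so $M(U^\star\vartheta)$ is an affine function of $M(\vartheta)$.

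\subsection{The GMM efficiency bound}

When $\sigma=0$, the covariance $S$ is typically singular even on $\cE$. We therefore define the bound without inverting $S$. For $f\in\cP_L$ and $v\in T$, let $\partial_vf$ be the derivative of $\E_\theta f$ at $\theta^\star$ in direction $v$. By \eqref{eq:latent},
\begin{equation}\label{eq:deriv}
\partial_vf=\sum_j\dot\pi_j\,\E_jf+\big\langle\dot B,\ \E[\nabla f(y)\zeta^\top]\big\rangle .
\end{equation}

\begin{definition}[Influence functions and null polynomials]
An \emph{influence function} is a map $\psi:\R^d\to T$ with coordinates in $\cP_L$ such that $\E\psi=0$ and $\partial_v\psi=v$ for all $v\in T$. Equivalently, $\psi=A(\Phi-M(\theta^\star))$ with $AG=I$. A polynomial $f\in\cP_L$ is \emph{null} if $\partial_vf=0$ for all $v\in T$, that is, if
\begin{equation}\label{eq:null}
\E_1f=\dots=\E_Kf\qquad\text{and}\qquad\E[\nabla f(y)\zeta^\top]=0 .
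\end{equation}
\end{definition}

GMM with weight $W$ corresponds to $A_W=(G^\top WG)^{-1}G^\top W$ and has asymptotic covariance $A_WSA_W^\top$ \cite{Han}. The next lemma is the Gauss--Markov theorem for a possibly singular covariance; compare \cite{Rao}.

\begin{lemma}[Efficiency bound]\label{lem:gm}
If $G$ is injective, there is an influence function $\psi^\star$ that is uncorrelated with every null polynomial. It is unique up to almost sure equality. Define
\[
\Vg:=\Cov\psi^\star(y).
\]
Then $\Vg\preceq\Cov\psi$ for every influence function $\psi$. Likewise, $\langle v,\Vg v\rangle\le\Var f$ whenever $f\in\cP_L$ satisfies $\partial_uf=\langle v,u\rangle$ for all $u\in T$. If $S$ is invertible, then $\Vg=(G^\top S^{-1}G)^{-1}$.
\end{lemma}

\section{Proposed LGMM estimator}\label{sec:est}

If $\sigma=0$, put $N_0=\lceil\sqrt N\rceil$ and $t=1$. If $\sigma>0$, put $N_0=\lceil\sqrt{Nd}\rceil$ and $t=1+\lceil\log d\rceil$. Let $n=N-N_0$ and $\lambda=n^{-1/2}$. The last $N_0$ observations form a pilot sample.

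\begin{enumerate}
\item \textbf{Project.} Let $\wh\Xi=N_0^{-1}\sum_{i>n}y_iy_i^\top-\sigma^2I_d$, and draw a standard Gaussian matrix $\Omega\in\R^{d\times r}$. Choose $U\in\R^{d\times r}$ with orthonormal columns whose range contains that of $\wh\Xi^{\,t}\Omega$. This is randomized subspace iteration \cite{HMT}, and $\wh\Xi$ is never formed. For $i\le n$, put
\[
x_i=U^\top y_i,\qquad z_i=y_i-Ux_i .
\]
\item \textbf{Fit.} Let $\wh M=n^{-1}\sum_{i\le n}\Phi(x_i)$, and let $\wh S$ be the sample covariance of $\Phi(x_1),\dots,\Phi(x_{N_0})$. Choose $\wh\vartheta\in\Theta_r$ to minimize, within an additive error $n^{-2}$,
\begin{equation}\label{eq:crit}
Q(\vartheta)+\lambda\sum_j\rank\Sigma_j(\vartheta),\qquad
Q(\vartheta)=\|M(\vartheta)-\wh M\|_W^2,\qquad W=(\wh S+\lambda I)^{-1}.
\end{equation}
If $\sigma=0$ or $d=r$, return $\wh\theta=U\wh\vartheta$.
\item \textbf{Lift.} Otherwise, represent $P_{\wh\vartheta}$ as in \eqref{eq:latent}, with weights $\wh\pi$ and $x=\wh B_0\zeta+\sigma\varepsilon$. Under this fitted law, let $\wh p(x)$ be the least-squares predictor of $\zeta$ by polynomials of degree at most $L-1$, and let $\wh J=\E_{\wh\vartheta}[\wh p\,\wh p^\top]$. Put
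\begin{equation}\label{eq:lift}
\wh B=U\wh B_0+\frac1n\sum_{i\le n}z_i\,\wh p(x_i)^\top\wh J^{-1},
\end{equation}
omitting the sum if $\wh J$ is singular. Return $\wh\theta=(\wh\pi_j,\wh\mu_j,\wh V_j\wh V_j^\top)_j$, where $\wh\mu_j$ and $\wh V_j$ are the blocks of $\wh B$.
\end{enumerate}

The output does not depend on the choice of factors in Step 3. Rotating a factor in $\wh B_0$ rotates the same block of $\wh B$ by the same matrix. Three considerations lead to this design.

\begin{enumerate}
\item \textbf{Most moment conditions are redundant}, in the sense of \cite{BQSW}. For the true subspace, only polynomials in $x$ and their products with one coordinate of $z$ are needed.
\item \textbf{The pilot error causes no bias in the moment equations.} For every $U$, the $x_i$ follow Model~\ref{model} exactly, and $\E[z\,p(x)^\top]$ is exactly linear in the missing part $(I-UU^\top)B$ for every polynomial map $p$. So $U$ only has to be consistent. Plug-in principal components, in comparison, have a bias of order $d/N$, which dominates once $d\gg\sqrt N$. Koltchinskii, L\"offler, and Nickl \cite{KLN} correct that bias for a single Gaussian in the range $d=o(N)$. We follow them in setting aside only a vanishing fraction of the sample.
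\item \textbf{Moments with zero variance need large weights.} The ridge in \eqref{eq:crit} gives them weight $\sqrt n$, whereas a pseudoinverse would discard them. Regularized weighting \cite{CF} and efficient GMM with singular covariance \cite{PS} are established ideas. We prove the version needed here in Lemma~\ref{lem:ridge}.
\end{enumerate}

\section{Statistical properties and computational complexity}\label{sec:results}

We begin with the structure of the efficiency bound. Its second term is an instrumental-variable regression, a classical device in factor analysis \cite{Mad}. The theorem says that, with the right instrument, all remaining moments add nothing.

\begin{theorem}[Splitting of the optimal influence function]\label{thm:split}
Let $\theta^\star=U^\star\vartheta^\star$ be identified, and let $\psi_0^\star$ be the optimal influence function of the core. Put $x=U^{\star\top}y$ and $z=y-U^\star x$. Let $p(x)$ be a least-squares predictor of $\zeta$ with coordinates in $\cP_{L-1}$. Then $J=\E[pp^\top]$ is positive definite, and
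\begin{equation}\label{eq:split}
\psi^\star(y)=U^\star\psi_0^\star(x)+\Lambda\big(z\,p(x)^\top J^{-1}\big).
\end{equation}
Moreover, $\Tr\Vg=\Tr\Cov\psi^\star_0+c_0\sigma^2(d-r)$, where $c_0>0$ depends only on $\vartheta^\star$, $\sigma$ and $L$.
\end{theorem}

\sketch{By Lemma~\ref{lem:gm}, it suffices to test \eqref{eq:split} against a null polynomial $f$. Averaging $f$ over $z$ handles the first term. For the second, Gaussian integration by parts turns $fz$ into a gradient of degree at most $L-1$. Against this gradient $p$ may be replaced by $\zeta$, and \eqref{eq:null} applies.}

In the next three results on large samples, $K,R,L,b,\sigma,r$ and the core $\vartheta^\star$ are fixed. The dimension $d$ and the embedding may vary with $N$.

\begin{theorem}[Exact efficiency of LGMM]\label{thm:main}
Let $\theta^\star$ be identified, and suppose that $\sigma=0$ or $d=o(N)$. After relabeling its components, $\wh\theta$ has the following properties as $N\to\infty$.
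\begin{enumerate}
\item (Ranks) With high probability, the fitted core has ranks $R_1,\dots,R_K$.
\item (Expansion) For every deterministic sequence of unit vectors $v_N$,
\begin{equation}\label{eq:main}
\wh\theta-\theta^\star=\frac1N\sum_{i=1}^N\psi^\star(y_i)+\varrho_N,\qquad
\langle v_N,\varrho_N\rangle=o_P(N^{-1/2}),\qquad\|\varrho_N\|=o_P\big(\sqrt{d/N}\big).
\end{equation}
If $\sigma=0$, then $\|\varrho_N\|=o_P(N^{-1/2})$ however fast $d$ grows.
\item (Asymptotic covariance) For fixed $d$ and $\theta^\star$, we have $\sqrt N(\wh\theta-\theta^\star)\Rightarrow\cN(0,\Vg)$. In general, if $\liminf\langle v_N,\Vg v_N\rangle>0$, then
\[
\frac{\sqrt N\,\langle v_N,\wh\theta-\theta^\star\rangle}{\langle v_N,\Vg v_N\rangle^{1/2}}\Rightarrow\cN(0,1).
\]
\item (Total error) If $\sigma>0$ and $d\to\infty$, then $N\|\wh\theta-\theta^\star\|^2/\Tr\Vg\to1$ in probability.
\end{enumerate}
\end{theorem}

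\sketch{The matrix $U$ is close to an embedding. Given the pilot, Step 2 estimates $U^\top\theta^\star$ efficiently in a fixed dimension and produces the first term of \eqref{eq:split}. Step 3 produces the second. The pilot error enters only through products with sampling errors.}

\begin{proposition}[The range of dimensions is sharp]\label{prop:range}
Let the core be identified, let $\sigma>0$, and let $d\ge\gamma N$ for some $\gamma>0$. Then no estimator is consistent in norm, up to relabeling, uniformly over the embeddings.
\end{proposition}

We count arithmetic operations, comparisons, square roots and Gaussian draws. Put
\[
m=\sum_j\binom{R_j+L}{L}\quad\text{if }\sigma=0,\qquad m=\binom{r+L}{L}\quad\text{if }\sigma>0 .
\]

\begin{theorem}[Computational complexity of LGMM]\label{thm:cost}
In the setting of Theorem~\ref{thm:main}, the following hold with high probability.
\begin{enumerate}
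\item Everything except the minimization of \eqref{eq:crit} takes
\[
O\big((N+tN_0)dr+Nm(r+L)+N_0m^2+m^3\big)
\]
operations.
\item Each evaluation of $Q$ and its gradient takes $O\big(L^2K^2+LK^2rR^2+mK(L+rR)+m^2\big)$ operations.
\item For fixed $K,R,L,b$, the global minimization takes $O(\log N)$ operations. The total is then $O(Nd)$ if $\sigma=0$ or $d\log^2d=O(N)$, and $O(Nd\log d)$ otherwise.
\end{enumerate}
\end{theorem}

\sketch{The features of the projected data span at most $m$ dimensions, and $W$ is scalar on the orthogonal complement. Hence $Q$ reduces to the implicit moment computations of \cite{PKK,ZMXS} at $m$ landmarks. For each choice of ranks, $Q$ is a polynomial in a bounded number of variables.}

\begin{remark}
The cost stated for DGMM in \cite[Table 1]{ZMXS}, with $m$ landmarks and the number of iterations treated as a constant, is $O(L^2K^2+LK^2dR^2+NLK+NKdR+NLdm)$. For $\sigma=0$, our $m$ equals the bound given there for the rank of the order-$L$ kernel matrix. With this $m$ and $N\ge m^2$, the counts in parts 1 and 2 lie within the DGMM bound. Part 3 uses quantifier elimination. Its constant is not claimed to be polynomial in $K,R,L$, and it is not meant as a practical solver.
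\end{remark}

For $\sigma=0$, identification can often be verified and the bound computed. Let $\cA_j=\mu_j+\range\Sigma_j$ and $\tilde\cA_j=\operatorname{span}\{(1,y):y\in\cA_j\}\subset\R^{d+1}$. Call the supports \emph{$s$-separated} if, for each $j$, the other indices can be divided into $s$ possibly empty groups $I$ with $\tilde\cA_j\cap\sum_{i\in I}\tilde\cA_i=\{0\}$. This puts no lower bound on distances or angles. Linearly independent $\tilde\cA_j$ give $s=1$, which is the generic case when $\sum_j(R_j+1)\le d+1$.

\begin{theorem}[Efficiency of known labels]\label{thm:labels}
Let $\sigma=0$, let the supports be $s$-separated, and let $L\ge2s+2$. Then $\theta^\star$ is identified and, almost surely,
\begin{equation}\label{eq:labels}
\psi^\star(y)=\Big(\mathbf 1_{h=j}-\pi_j,\ \ \frac{\mathbf 1_{h=j}}{\pi_j}(y-\mu_j),\ \ \frac{\mathbf 1_{h=j}}{\pi_j}\big[(y-\mu_j)(y-\mu_j)^\top-\Sigma_j\big]\Big)_j .
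\end{equation}
Thus LGMM has the same influence function as the proportions, means and covariances computed from the labeled sample.
\end{theorem}

\sketch{As in algebraic subspace clustering \cite{VMS}, we use polynomials that vanish on the supports. We construct polynomials of degree $2s+1$ that agree to first order with a given quadratic on one support and with zero on the others.}

The experiments in \cite{ZMXS} use $d=100$, $K=3$, $L=4$ and random supports of dimension at most $4$. Theorem~\ref{thm:labels} applies to them almost surely, with $s=1$.

\section{Comparison with diagonal weighting}\label{sec:compare}

The loss from one weight per order can be computed by hand in a small example. Write $\Vd=A_WSA_W^\top$, where $W$ is multiplication by $w_k>0$ on order $k$.

\begin{proposition}[Limits of one weight per order]\label{prop:dgmm}
\leavevmode
\begin{enumerate}
\item If $d,L\ge2$, condition \eqref{eq:old} fails for every distribution and all weights. For Model~\ref{model} with $\sigma=0$ and $d>\sum_j(R_j+1)$, it also fails after repeated tensor entries are removed.
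\item Let $d\ge2$, $K=2$, $R=1$, $L=4$, $b>1$, $\sigma=0$, and
\[
P_{\theta^\star}=\pi_1\cN(0,e_1e_1^\top)+\pi_2\cN(0,e_2e_2^\top).
\]
This parameter is identified. For all positive weights, the asymptotic variances of $\pi_2$ and the total variances satisfy
\[
\Vd_{\pi_2}=\pi_1\pi_2+\frac23,\qquad\Vg_{\pi_2}\le\frac{11}3\pi_1\pi_2,\qquad
\frac{\Tr\Vd}{\Tr\Vg}\ge\frac{\pi_1^2}{42\,\pi_2}.
\]
\end{enumerate}
\end{proposition}

For instance, at $\pi_2=0.01$, DGMM asymptotically needs more than $18$ times as many observations as LGMM to estimate $\pi_2$ equally well. The factor diverges as $\pi_2\to0$. This is consistent with \cite{BBE}, where the noise has full rank and dominates the signal.

\section{Conclusion}

For low-rank Gaussian mixtures, optimal weighting of all moments through order $L$ reduces to a fit in at most $K(R+1)$ dimensions and one regression. The optimal covariance is therefore attainable in essentially linear time, throughout the range of dimensions in which consistent estimation is possible.

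The results have some limits. They use the structure of Model~\ref{model}, while the conditional bound of \cite{ZMXS} is phrased for general models. They are asymptotic for a fixed identified core, and we have not run simulations. The noise level is assumed known and common to all components. When $\sigma>0$, the cost involves $\binom{r+L}{L}$, and we do not know whether this can be made polynomial in $K$ and $L$ jointly.

\appendix

\section{Supporting proofs for the model and the efficiency bound}

\begin{proof}[Proof of Lemma~\ref{lem:gm}]
Since $G$ has a left inverse, an influence function exists. Write it in a basis of $T$, and subtract from each coordinate its $L^2(P_{\theta^\star})$ projection onto the null polynomials, which include the constants. The result $\psi^\star$ is an influence function uncorrelated with all null polynomials.

For any influence function $\psi$, the coordinates of $\psi-\psi^\star$ are null. Hence
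\[
\Cov\psi=\Cov\psi^\star+\Cov(\psi-\psi^\star).
\]
This gives minimality and uniqueness. The scalar bound follows in the same way, because $f-\langle v,\psi^\star\rangle$ is null. Finally, $\langle a,\Phi\rangle$ is null exactly when $G^\top a=0$. If $S$ is invertible, then $A_{S^{-1}}Sa=0$ for all such $a$, so $A_{S^{-1}}$ gives $\psi^\star$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
By the definition of $p$,
\begin{equation}\label{eq:proj}
\E[g(x)p(x)^\top]=\E[g(x)\zeta^\top]\quad\text{for all }g\in\cP_{L-1}.
\end{equation}
In particular $J=\E[\zeta p^\top]$. Under $\theta^\star$, the vector $z=\sigma\Pi\varepsilon$ is independent of $(x,\zeta)$, where $\Pi=I-U^\star U^{\star\top}$.

\emph{Positivity of $J$.} Suppose $Jw=0$. Then $w^\top p=0$ almost surely. Fix a unit vector $u\in\R^r$. By \eqref{eq:deriv} and \eqref{eq:proj}, every $f\in\cP_L$ on $\R^r$ satisfies
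\[
\partial_{\Lambda_0(uw^\top)}f=\E[(u^\top\nabla f(x))(w^\top\zeta)]=0 .
\]
Identification of the core gives $\Lambda_0(uw^\top)=0$. Write block $j$ of $w$ as $(w_j',w_j'')$ with $w_j'$ scalar, and let $V$ be the $j$-th core factor. Then $w_j'u=0$ and $u(Vw_j'')^\top+(Vw_j'')u^\top=0$. So $w_j'=0$ and $Vw_j''=0$. Since $V$ has full column rank, $w=0$.

\emph{The right side of \eqref{eq:split} is an influence function.} Call it $\psi$. It has degree at most $L$, mean zero, and values in $T$. Every element of $T$ is the sum of some $U^\star v_0$ with $v_0\in T_0$ and some $\Lambda(\dot B)$ with $U^{\star\top}\dot B=0$. Along a curve $U^\star\vartheta(\tau)$ with velocity $U^\star v_0$, the vector $z$ stays centered and independent of $x$. Therefore
\[
\partial_{U^\star v_0}\psi=U^\star\partial_{v_0}\psi_0^\star=U^\star v_0 .
\]
Along $B+\tau\dot B$, the law of $(x,\zeta)$ is constant and $z=\tau\dot B\zeta+\sigma\Pi\varepsilon$. The mean of $\psi$ is then $\Lambda(\tau\dot B\,\E[\zeta p^\top]J^{-1})=\tau\Lambda(\dot B)$, as required.

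\emph{Optimality.} Let $f$ be null. Integrating over $z$ defines the polynomials
\[
\bar f(x)=\E_zf(U^\star x+z),\qquad g(x)=\E_z\Pi\nabla f(U^\star x+z),
\]
of degrees at most $L$ and $L-1$. Since $\E_\vartheta\bar f=\E_{U^\star\vartheta}f$, the polynomial $\bar f$ is null for the core. Hence $\E[f\psi_0^\star]=\E[\bar f\psi_0^\star]=0$. Next, Gaussian integration by parts, \eqref{eq:proj}, independence, and \eqref{eq:null} give in turn
\[
\E[f(y)\,z\,p^\top]=\sigma^2\E[g\,p^\top]=\sigma^2\E[g\,\zeta^\top]=\sigma^2\Pi\,\E[\nabla f(y)\zeta^\top]=0 .
\]
By Lemma~\ref{lem:gm}, $\psi=\psi^\star$ almost surely.

\emph{Trace.} The two terms of \eqref{eq:split} are orthogonal vectors for every $y$. With $w=J^{-1}p(x)$,
\[
\|\Lambda(zw^\top)\|^2=\|z\|^2\sum_j\big((w_j')^2+2\|V_jw_j''\|^2\big).
\]
The two factors are independent, and the first has mean $\sigma^2(d-r)$. The mean $c_0$ of the second is positive because $\E ww^\top=J^{-1}\succ0$.
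\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
Fix $j$ and its groups $I_1,\dots,I_s$. Affine functions on $\R^d$ are linear functionals of $(1,y)$. So, for each affine function $a$ and each $l\le s$, there is an affine $a^{(l)}$ that equals $a$ on $\cA_j$ and vanishes on $\cA_i$ for $i\in I_l$. Put $\ell_l=1^{(l)}$ and $\chi_j=\prod_l\ell_l\in\cP_s$. Then $\chi_j$ is $1$ on $\cA_j$ and $0$ on the other supports. In particular, the supports are disjoint.

\emph{Global identification.} Let $M(\theta')=M(\theta^\star)$. The nonnegative polynomial $\chi_j^2\operatorname{dist}(\cdot,\cA_j)^2$ has degree at most $2s+2$ and mean zero, so it vanishes $P_{\theta'}$-almost surely. As $\E_{\theta'}\chi_j^2=\pi_j>0$, it follows that $P_{\theta'}(\cA_j)>0$. A Gaussian that gives positive mass to an affine subspace is concentrated on it. Thus each of the $K$ supports carries exactly one component of $\theta'$. The moments of $\chi_jq$ for $q\in\cP_2$ then determine its weight, mean and covariance.

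\emph{Interpolation.} For a product $q=a_1a_2$ of affine functions, put $g_q=a_1^{(1)}a_2^{(1)}\prod_{l\ge2}\ell_l^2$. Extend this linearly from a basis of $\cP_2$ consisting of such products. Then $g_q\in\cP_{2s}$ equals $q$ on $\cA_j$, and both $g_q$ and $\nabla g_q$ vanish on the other supports.

On $\cA_j$ each $\ell_l$ equals $1$, so $\nabla(q-g_q)$ agrees there with a polynomial map of degree at most $2$. It is also normal to $\cA_j$. Choose affine functions $\nu_k$ vanishing on $\cA_j$ whose gradients form an orthonormal basis of the normal space. Then $\nabla(q-g_q)=\sum_kq_k\nabla\nu_k$ on $\cA_j$ for some $q_k\in\cP_2$. The polynomial
\[
f_q=g_q+\sum_k\nu_k\,g_{q_k}\in\cP_{2s+1}
\]
has the same value and gradient as $q$ on $\cA_j$. Its value and gradient are zero on the other supports.

\emph{Local identification.} Formula \eqref{eq:deriv} involves only values and gradients on the supports. Hence $\partial_vf_q$ is the derivative of $\pi_j\E_jq$ in direction $v$, with $q$ held fixed. Take $q$ to be $1$, then the coordinates of $(y-\mu_j)/\pi_j$, and then those of $[(y-\mu_j)(y-\mu_j)^\top-\Sigma_j]/\pi_j$. The derivatives are $\dot\pi_j$, $\dot\mu_j$ and $\dot\Sigma_j$. So $G$ is injective.

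After centering, these polynomials agree almost surely with the right side of \eqref{eq:labels}. That vector lies in $T$, since $y-\mu_j=V_j\xi$ when $h=j$. Composing with the orthogonal projection onto $T$ therefore gives an influence function that equals \eqref{eq:labels} almost surely.

\emph{Optimality.} Let $f$ be null. The first part of \eqref{eq:null} gives $\Cov(f,\mathbf 1_{h=j})=0$. The second part and integration by parts give
\[
\E_j[f\xi]=V_j^\top\E_j\nabla f=0,\qquad\E_j[f(\xi\xi^\top-I)]=V_j^\top\E_j[\nabla f\,\xi^\top]=0 .
\]
So $f$ is uncorrelated with \eqref{eq:labels}, and Lemma~\ref{lem:gm} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dgmm}]
For part 1, the $d^2\times d^2$ block $S^{(2,2)}$ annihilates every vectorized antisymmetric matrix. Hence $\|w_2S^{(2,2)}-I\|_\op\ge1$. If $\sigma=0$ and $d>\rank B$, then $S^{(1,1)}$ is singular, and the same argument applies at $k=1$.

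For part 2, subscripts on $y$ denote coordinates. A mixture with the same moments has $\E y_1^2y_2^2=0$ and $\E y_i^2=0$ for $i\ge3$, while $\E y_1^2,\E y_2^2>0$. So it has one component on each of the first two axes. The first moments make both components centered. If $\tau_j$ is the variance of component $j$ along its axis, then $\E y_j^2=\pi_j\tau_j$ and $\E y_j^4=3\pi_j\tau_j^2$ determine $\pi_j$ and $\tau_j$. This is global identification.

By \eqref{eq:deriv}, each polynomial $f$ below has $\partial_vf$ equal to the indicated coordinate of $v$. Here $j\in\{1,2\}$ and $i\ne j$.
\[
\begin{array}{c|c|c}
\text{coordinate}&f&\Var f\\\hline
\pi_2&\frac{\pi_2}3(y_1^4-6y_1^2)-\frac{\pi_1}3(y_2^4-6y_2^2)&11\pi_1\pi_2/3\\
\tau_j&(y_j^4/3-y_j^2)/\pi_j&14/(3\pi_j)\\
(\mu_j)_j&y_j^3/(3\pi_j)&5/(3\pi_j)\\
(\mu_j)_i&y_iy_j^2/\pi_j&0\\
(\Sigma_j)_{ij}&y_iy_j^3/(3\pi_j)&0
\end{array}
\]
On $T$, every other coordinate is zero or equals one of these up to sign. So $G$ is injective. Lemma~\ref{lem:gm} gives the bound on $\Vg_{\pi_2}$, and also
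\[
\Tr\Vg\le\frac{22}3\pi_1\pi_2+\frac{19}{3\pi_1\pi_2}\le\frac7{\pi_1\pi_2}.
\]

For $v\in T$, the vector $a=A_W^\top v$ minimizes $\langle a,W^{-1}a\rangle$ subject to $G^\top a=v$. The constraints in the directions $\pi_2,\tau_1,\tau_2$ involve only the coefficients of $y_j^2$ and $y_j^4$ in $\langle a,\Phi\rangle$, for $j=1,2$. The other constraints do not involve these coefficients. So the DGMM influence functions of $\pi_2$ and $\tau_2$ are, up to constants, of the form $f=\sum_j(\alpha_jy_j^2+\beta_jy_j^4)$. They minimize $\sum_j(\alpha_j^2/w_2+\beta_j^2/w_4)$ for prescribed values of
\[
\partial_{\tau_j}f=\pi_j(\alpha_j+6\beta_j),\qquad\partial_{\pi_2}f=(\alpha_2+3\beta_2)-(\alpha_1+3\beta_1).
\]

For $\pi_2$, the constraints are $\alpha_j=-6\beta_j$ and $\beta_1-\beta_2=1/3$. The minimum is at $\beta_1=-\beta_2=1/6$ for all weights. Since $\Var(\xi^4-6\xi^2)=24$, the variance within each component is $2/3$. The variance between components is $\pi_1\pi_2$.

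For $\tau_2$, consider the coefficients of $\pi_2f$. They satisfy $\alpha_1=-6\beta_1$, $\alpha_2=-1-6\beta_1$ and $\beta_2=\beta_1+1/3$. The quadratic $\alpha_1^2+\alpha_2^2$ is smallest at $\beta_1=-1/12$, and $\beta_1^2+\beta_2^2$ is smallest at $\beta_1=-1/6$. The minimizer lies between these values. Therefore
\[
\Tr\Vd\ge\Var f\ge\frac{24\pi_1\beta_1^2}{\pi_2^2}\ge\frac{\pi_1}{6\pi_2^2},
\]
which gives the stated ratio.
\end{proof}

\section{Supporting proofs for statistical properties and computational complexity}

The constants $c,C>0$ and the stochastic order symbols below do not depend on $d$ or on the embedding. By \eqref{eq:latent}, the variables $u^\top y$ with $\|u\|=1$ are uniformly sub-Gaussian. Under the assumptions of Theorem~\ref{thm:main}, we have $N_0\to\infty$ and $N_0=o(N)$. If $\sigma>0$, we also have $d=o(N_0)$.

\begin{lemma}[The pilot subspace]\label{lem:pilot}
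In the setting of Theorem~\ref{thm:main}, there are an orthogonal $O\in\R^{r\times r}$ and an embedding $U^\star$ with $U^\star B_0=B$, both depending only on Step 1, such that $\|UO-U^\star\|_\op=o_P(1)$. If $\sigma=0$ or $d=r$, then $UO=U^\star$ with high probability.
\end{lemma}

\begin{proof}
Let $\mathcal R=\range B$, and let $\delta$ be the operator norm of $I-UU^\top$ restricted to $\mathcal R$. If $d=r$, then $\delta=0$. If $\sigma=0$, then $\wh\Xi=B(N_0^{-1}\sum_{i>n}\zeta_i\zeta_i^\top)B^\top$ has range $\mathcal R$ with high probability. Almost surely $\wh\Xi\Omega$ has the same range as $\wh\Xi$, so again $\delta=0$.

Now let $\sigma>0$, and put $\Xi=B\,\E[\zeta\zeta^\top]B^\top$. Its range is $\mathcal R$, and its $k=\rank B$ nonzero eigenvalues depend only on the core. The empirical second-moment matrix of $N_0\ge d$ independent, identically distributed, uniformly sub-Gaussian vectors has operator-norm error $O_P(\sqrt{d/N_0})$ \cite[Remark 5.40]{Ver}. So $\epsilon:=\|\wh\Xi-\Xi\|_\op=o_P(1)$.

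By Weyl's inequality, with high probability $\wh\Xi$ has $k$ eigenvalues at least $c$, and the others are at most $\epsilon$ in absolute value. Collect the first $k$ in a diagonal matrix $D_1$, with orthonormal eigenvectors $E_1$. Since $E_1=\Xi E_1D_1^{-1}+(\wh\Xi-\Xi)E_1D_1^{-1}$, the $k$-dimensional spaces $\range E_1$ and $\mathcal R$ are at angle $O(\epsilon)$. The matrix $E_1^\top\Omega$ is standard Gaussian of size $k\times r$ with $k\le r$, so its pseudoinverse is a right inverse of norm $O_P(1)$. Also $\|\Omega\|=O_P(\sqrt d)$. Hence
\[
\big\|\wh\Xi^{\,t}\Omega(E_1^\top\Omega)^+D_1^{-t}-E_1\big\|_\op\le(\epsilon/c)^t\,O_P(\sqrt d)=o_P(1),
\]
by the choice of $t$. The columns of the first matrix lie in $\range U$, so $\delta=o_P(1)$.

When $\delta<1$, rotation through the principal angles gives an orthogonal $O_1\in\R^{d\times d}$ that maps $UU^\top\mathcal R$ onto $\mathcal R$ and satisfies $\|O_1-I\|_\op\le2\delta$. Then $\mathcal R\subset\range(O_1U)$, so $(O_1U)^\top B$ has the same Gram matrix as $B_0$. It therefore equals $OB_0$ for some orthogonal $O$. Take $U^\star=O_1UO$.
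\end{proof}

The next lemma does not use the mixture structure.

\begin{lemma}[Ridge weighting]\label{lem:ridge}
Let $\mathsf m$ be a $C^2$ map between fixed Euclidean spaces, defined near $0$, with injective differential $G$ at $0$. Let $S\succeq0$. Let $A$ satisfy $AG=I$, and $ASa=0$ whenever $G^\top a=0$. Assume:
\begin{enumerate}
\item[(i)] $u_n\to0$, and either $S\succ0$ or $u_n=0$ for all $n$;
\item[(ii)] $e_n=\wh M-\mathsf m(u_n)$ lies in $\range S$ and is $O_P(n^{-1/2})$;
\item[(iii)] $\wh S\succeq0$, $\range\wh S\subset\range S$, and $\wh S\to S$ in probability.
\end{enumerate}
Put $W=(\wh S+n^{-1/2}I)^{-1}$ and $Q(u)=\|\mathsf m(u)-\wh M\|_W^2$. Then $W\succeq cI$ with high probability, and $Q(u_n)=O_P(1/n)$. Suppose further that $\wh u=o_P(1)$ and that, with high probability, $\wh u$ minimizes $Q$ on a fixed neighborhood of $0$ within $n^{-2}$. Then
\[
\wh u-u_n=Ae_n+o_P(n^{-1/2}).
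\]
\end{lemma}

\begin{proof}
By (iii), $(1-\epsilon)S\preceq\wh S\preceq(1+\epsilon)S$ with $\epsilon=o_P(1)$. This gives $W\succeq cI$. With (ii), it also gives
\[
Q(u_n)=\|e_n\|_W^2\le(1-\epsilon)^{-1}\langle e_n,S^+e_n\rangle=O_P(1/n).
\]
Hence $Q(\wh u)=O_P(1/n)$. Since $\mathsf m$ is bi-Lipschitz near $0$, we get $\wh w:=\wh u-u_n=O_P(n^{-1/2})$.

Let $w^\circ=A_We_n$ be the minimizer of $\|Gw-e_n\|_W$. As $\|Gw^\circ\|_W\le\|e_n\|_W$, we also have $w^\circ=O_P(n^{-1/2})$. For $w\in\{\wh w,w^\circ\}$, Taylor's theorem gives
\[
\|\mathsf m(u_n+w)-\mathsf m(u_n)-Gw\|_W\le C\|W\|_\op^{1/2}(\|u_n\|+\|w\|)\|w\|=o_P(n^{-1/2}).
\]
The last step uses (i): either $\|W\|_\op=O_P(1)$, or $u_n=0$ and $\|W\|_\op\le\sqrt n$. So $Q(u_n+w)=\|Gw-e_n\|_W^2+o_P(1/n)$ at both points. By Pythagoras and near-minimality,
\[
\|G(\wh w-w^\circ)\|_W^2=\|G\wh w-e_n\|_W^2-\|Gw^\circ-e_n\|_W^2\le o_P(1/n).
\]
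Thus $\wh w=A_We_n+o_P(n^{-1/2})$.

It remains to replace $A_W$ by $A$. Among left inverses $A'$ of $G$, the matrix $A_W$ minimizes $A'W^{-1}A'^\top$. Therefore
\[
(1-\epsilon)A_WSA_W^\top\preceq A_WW^{-1}A_W^\top\preceq AW^{-1}A^\top=ASA^\top+o_P(1).
\]
On the other hand, $(A_W-A)G=0$ implies $AS(A_W-A)^\top=0$, and so
\[
A_WSA_W^\top=ASA^\top+(A_W-A)S(A_W-A)^\top .
\]
Together these show that $(A_W-A)S^{1/2}=o_P(1)$. By (ii), $(A_W-A)e_n=o_P(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: conditioning.} Replacing $(U,\wh\vartheta)$ by $(UO,O^\top\wh\vartheta)$, with $O$ orthogonal, changes neither the value of \eqref{eq:crit} nor the output. By Lemma~\ref{lem:pilot}, we may therefore assume that $\|U-U^\star\|_\op\le\delta$ with high probability, for a deterministic sequence $\delta=\delta_N\to0$. We take $\delta=0$ if $\sigma=0$ or $d=r$. By uniqueness in Lemma~\ref{lem:gm}, formula \eqref{eq:split} gives the same $\psi^\star$ for every embedding.

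The observations $y_1,\dots,y_n$ are independent of $(U,U^\star)$. So it suffices to prove the expansion for an arbitrary deterministic sequence of such pairs. Write $x=U^\top y$ and $z=y-Ux$, and define $x^\star,z^\star$ in the same way from $U^\star$. Sub-Gaussianity gives
\begin{equation}\label{eq:couple}
\|f(x)-f(x^\star)\|_{L^4}\le C_f\delta,\qquad\|u^\top(z-z^\star)\|_{L^4}\le C\delta
\end{equation}
for each fixed polynomial $f$ on $\R^r$ and all unit $u\in\R^d$. Let $\mathbb P_n$ denote the average over $i\le n$.

\emph{Step 2: the fit.} The $x_i$ have law $P_{\vartheta_N}$, where $\vartheta_N=U^\top\theta^\star\in\Theta_r$. This parameter tends to $\vartheta^\star$ and, for large $N$, has the same ranks. Choose a smooth chart $\iota$ from a neighborhood of $0\in T_0$ into the fixed-rank manifold in $\Theta_r$, with $\iota(0)=\vartheta^\star$ and differential equal to the identity there. Put $\mathsf m=M\circ\iota$ and $\vartheta_N=\iota(u_n)$.

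We check (i)--(iii) of Lemma~\ref{lem:ridge} for the core covariance $S_0$, with $A$ the matrix of $\psi_0^\star$. If $\sigma>0$, the core has a density, so $S_0\succ0$. If $\sigma=0$, then $u_n=0$ and $\Phi(x_i)-M(\vartheta^\star)\in\range S_0$ almost surely. In both cases Chebyshev's inequality gives $e_n=O_P(n^{-1/2})$ and $\wh S\to S_0$ in probability.

Let $\wh R_j$ be the fitted ranks. Comparing \eqref{eq:crit} at $\wh\vartheta$ and $\vartheta_N$ yields
\begin{equation}\label{eq:rank}
Q(\wh\vartheta)+\lambda\sum_j(\wh R_j-R_j)\le Q(\vartheta_N)+n^{-2}=O_P(1/n).
\end{equation}
So $Q(\wh\vartheta)=o_P(1)$, and $W\succeq cI$ gives $M(\wh\vartheta)\to M(\vartheta^\star)$ in probability. By compactness and identification, $\wh\vartheta\to\vartheta^\star$ after relabeling. Rank is lower semicontinuous, so $\wh R_j\ge R_j$ for all $j$ with high probability. Since $n\lambda\to\infty$, \eqref{eq:rank} forces equality. This proves part 1.

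Now $\wh\vartheta$ lies in the chart with high probability, and Lemma~\ref{lem:ridge} gives $\wh\vartheta-\vartheta_N=Ae_n+o_P(n^{-1/2})$. By \eqref{eq:couple},
\[
e_n=(\mathbb P_n-\E)\Phi(x)=(\mathbb P_n-\E)\Phi(x^\star)+O_P(\delta n^{-1/2}).
\]
Consequently,
\begin{equation}\label{eq:core}
\wh\vartheta-\vartheta_N=\mathbb P_n\psi_0^\star(x^\star)+o_P(n^{-1/2}).
\end{equation}
If $\sigma=0$ or $d=r$, then $U=U^\star$ and $z^\star=0$. Applying the isometry $U^\star$ gives $\|\wh\theta-\theta^\star-\mathbb P_n\psi^\star\|=o_P(n^{-1/2})$. Steps 3 and 4 treat the remaining case.

\emph{Step 3: the lift.} We may choose the factors of $\wh\vartheta$ freely. If $\tilde\Sigma$ is its $j$-th covariance and $V=U^\top V_j$, use $\tilde\Sigma V(V^\top\tilde\Sigma V)^{-1/2}$. This is a factor of $\tilde\Sigma$ because $\rank\tilde\Sigma=R_j$. It is smooth in $(\tilde\Sigma,V)$ near the core values, and equals $V$ at $\tilde\Sigma=VV^\top$. So \eqref{eq:core} gives
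\[
D:=\wh B_0-U^\top B=O_P(n^{-1/2}).
\]

Let $\phi(x)$ list the monomials of degree at most $L-1$ on $\R^r$. For a core model with given weights and factors, put
\[
\Gamma=\E[\zeta\phi^\top],\qquad H=\E[\phi\phi^\top],\qquad F=H^{-1}\Gamma^\top(\Gamma H^{-1}\Gamma^\top)^{-1}.
\]
Then $p=\Gamma H^{-1}\phi$ and $J=\Gamma H^{-1}\Gamma^\top$, so $p^\top J^{-1}=\phi^\top F$ and $\Gamma F=I$. The matrices $\Gamma$ and $H$ are polynomial in the weights and factors. At the true core, $H\succ0$ because $\sigma>0$, and $J\succ0$ by Theorem~\ref{thm:split}. Hence $F$ is continuous there.

Write $F$ for its value at $(\pi,B_0)$. Write $\wh\Gamma,\wh F$ for the values at $(\wh\pi,\wh B_0)$, and $\Gamma_N$ for the value at $(\pi,U^\top B)$. Then
\[
\wh F-F=o_P(1),\qquad\wh\Gamma-\Gamma_N=O_P(n^{-1/2}).
\]

Put $B_\perp=(I-UU^\top)B$, so that $\|B_\perp\|\le C\delta$. The noise in $z$ is independent of $(x,\zeta)$, and therefore $\E[z\phi(x)^\top]=B_\perp\Gamma_N$. Let $Z=(\mathbb P_n-\E)[z\phi(x)^\top]$. Using $\wh\Gamma\wh F=I$, we can rewrite \eqref{eq:lift} as the exact identity
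\[
\Delta:=\wh B-B=UD+B_\perp(\Gamma_N-\wh\Gamma)\wh F+Z\wh F .
\]
The middle term and $(U-U^\star)D$ both have norm $O_P(\delta n^{-1/2})$. Thus
\begin{equation}\label{eq:Delta}
\Delta=U^\star D+Z\wh F+o_P(n^{-1/2})\quad\text{in Frobenius norm}.
\end{equation}

Put $Z^\star=\mathbb P_n[z^\star\phi(x^\star)^\top]$, which is centered. Independence of the observations, H\"older's inequality and \eqref{eq:couple} give
\begin{equation}\label{eq:dir}
\E\|u^\top Z\|^2\le C/n,\qquad\E\|u^\top(Z-Z^\star)\|^2\le C\delta^2/n\qquad\text{for all unit }u\in\R^d .
\end{equation}
Summing over a basis, $\|Z\|=O_P(\sqrt{d/n})$ and $\|Z-Z^\star\|=o_P(\sqrt{d/n})$.

\emph{Step 4: from factors to parameters.} Let $\Delta_j=\wh V_j-V_j$. Expanding the covariances in $\R^d$ and in $\R^r$ gives
\begin{align*}
\wh\theta-\theta^\star&=(\wh\pi_j-\pi_j,0,0)_j+\Lambda(\Delta)+(0,0,\Delta_j\Delta_j^\top)_j,\\
\wh\vartheta-\vartheta_N&=(\wh\pi_j-\pi_j,0,0)_j+\Lambda_0(D)+O(\delta\|D\|+\|D\|^2).
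\end{align*}
We have $\|\Lambda\|_\op\le C$ and $\Lambda(U^\star D)=U^\star\Lambda_0(D)$. Theorem~\ref{thm:split} says that $\mathbb P_n\psi^\star=U^\star\mathbb P_n\psi_0^\star(x^\star)+\Lambda(Z^\star F)$. Combining these with \eqref{eq:core} and \eqref{eq:Delta},
\begin{equation}\label{eq:rem}
\wh\theta-\theta^\star-\mathbb P_n\psi^\star=\Lambda\big(Z(\wh F-F)+(Z-Z^\star)F\big)+(0,0,\Delta_j\Delta_j^\top)_j+o_P(n^{-1/2}),
\end{equation}
where the last term is measured in norm.

The first term on the right has norm $o_P(\sqrt{d/n})$. For a deterministic unit vector $v$, the matrix $X=\Lambda^\top v$ is deterministic with $\|X\|\le C$. By \eqref{eq:dir}, $\|X^\top Z\|=O_P(n^{-1/2})$ and $\|X^\top(Z-Z^\star)\|=o_P(n^{-1/2})$. These matrices have bounded size, so the first term has inner product $o_P(n^{-1/2})$ with $v$.

The second term has norm at most $\|\Delta\|^2=O_P(d/n)=o_P(\sqrt{d/n})$. Let $v_j=\sum_k\omega_ku_ku_k^\top$ be a spectral decomposition of the symmetric part of the $j$-th matrix component of $v$. Then $|\omega_k|\le1$ and $\sum_k|\omega_k|\le\sqrt d$. By \eqref{eq:Delta} and \eqref{eq:dir},
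\[
|\langle v_j,\Delta_j\Delta_j^\top\rangle|\le\sum_k|\omega_k|\,\|u_k^\top\Delta\|^2
\le2\|\wh F\|^2\sum_k|\omega_k|\,\|u_k^\top Z\|^2+2\|\Delta-Z\wh F\|^2=O_P(\sqrt d/n).
\]
This is $o_P(n^{-1/2})$ because $d=o(n)$. So \eqref{eq:rem} satisfies both remainder bounds in \eqref{eq:main}.

\emph{Step 5: conclusion.} By \eqref{eq:split}, $\E\langle v,\psi^\star\rangle^4\le C$ for unit $v$, and $\E\|\psi^\star\|^4\le Cd^2$. In particular $\|\Vg\|_\op\le C$. Theorem~\ref{thm:split} also gives $\Tr\Vg\le C(1+\sigma^2d)$. Removing the conditioning, the difference between $\mathbb P_n\psi^\star$ and $\bar\psi=N^{-1}\sum_{i\le N}\psi^\star(y_i)$ is centered with covariance $(1/n-1/N)\Vg$. Since $1/n-1/N=o(1/N)$, part 2 follows. Part 3 follows from Lyapunov's central limit theorem and the Cram\'er--Wold device.

For part 4, the variable $N\|\bar\psi\|^2$ has mean $\Tr\Vg\ge cd$. Its variance is at most
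\[
N^{-1}\E\|\psi^\star\|^4+2\Tr\big[(\Vg)^2\big]=O(d^2/N+d)=o(d^2).
\]
Chebyshev's inequality and $N\|\varrho_N\|^2=o_P(d)$ finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:range}]
Fix an embedding $U^\star$ and put $\Pi=I-U^\star U^{\star\top}$. Identification implies $B\ne0$, so we can pick a unit vector $a\in\range B$. Let $\mathcal U$ be a $1/2$-separated set of at least $e^{c(d-r)}$ unit vectors in $\range\Pi$. For a small fixed $\alpha>0$ and $u\in\mathcal U$, put
\[
O_u=I+\big((\cos\alpha-1)a+(\sin\alpha)u\big)a^\top .
\]
This map is isometric on $\range U^\star$, so $\theta_u=O_u\theta^\star$ has the same core as $\theta^\star$. Conditioning on $\zeta$ gives
\[
\mathrm{KL}\big(P_{\theta_u}^{\otimes N}\,\big\|\,P_{\theta_{u'}}^{\otimes N}\big)\le\frac N{2\sigma^2}\E\|(O_u-O_{u'})B\zeta\|^2\le CN\alpha^2 .
\]
Choose $\alpha$ so that this is at most $\frac14\log|\mathcal U|$ for large $N$, which is possible because $d\ge\gamma N$. By Fano's inequality, every procedure misidentifies some $u\in\mathcal U$ with probability at least $1/2$.

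The matrix $\Xi(\theta)=\sum_j\pi_j(\mu_j\mu_j^\top+\Sigma_j)$ is invariant under relabeling. It is Lipschitz in $\theta$ on bounded sets, uniformly in $d$. Moreover,
\[
\Pi\,\Xi(\theta_u)\,a=(\sin\alpha\cos\alpha)\,\big(a^\top\Xi(\theta^\star)a\big)\,u,
\]
and the scalar factor is bounded away from zero. A uniformly consistent estimator would therefore identify $u$ with high probability, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
\emph{Projection.} Multiplying a $d\times r$ matrix by $\wh\Xi$ costs $O(N_0dr)$. Orthonormalizing and projecting the data cost $O(Ndr)$.

\emph{Landmarks.} The vectors $\Phi(x_i)$ span at most $m$ dimensions. For $\sigma>0$ this follows from the dimension of $\cE$. For $\sigma=0$, on component $j$ the feature vector is a polynomial of degree at most $L$ in $\xi\in\R^{R_j}$.

The kernel $\kappa(x,x')=\langle\Phi(x),\Phi(x')\rangle=\sum_{k=1}^L\langle x,x'\rangle^k$ costs $O(r+L)$ to evaluate. Apply pivoted Cholesky factorization to its Gram matrix on $x_1,\dots,x_{N_0}$. This stops after at most $m$ steps and costs $O(N_0m(r+L)+N_0m^2)$. It returns landmarks $a_l$ whose features form a basis of the span of $\Phi(x_1),\dots,\Phi(x_{N_0})$. Let $\Psi$ have these features as columns, and let $\Psi^\top\Psi=\mathsf C\mathsf C^\top$ be the Cholesky factorization. Then $E=\Psi\mathsf C^{-\top}$ has orthonormal columns, and
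\[
E^\top\Phi(x)=\mathsf C^{-1}\big(\kappa(a_l,x)\big)_l .
\]
So $\wh{\mathsf c}=E^\top\wh M$ and $\mathsf W=(E^\top\wh SE+\lambda I)^{-1}$ can be computed in $O(Nm(r+L)+N_0m^2+m^3)$ operations, without forming $E$.

\emph{Evaluation of $Q$.} By Step 2 of the proof of Theorem~\ref{thm:main}, with high probability $\range\wh S=\range S_0$, and this space contains every $\Phi(x_i)-\Phi(x_1)$. Since $\range E$ contains $\range\wh S$ and $\Phi(x_1)$, it contains $\wh M$. On the orthogonal complement of $\range E$ we have $W=\lambda^{-1}I$. Therefore
\[
Q(\vartheta)=\|\mathsf c(\vartheta)-\wh{\mathsf c}\|_{\mathsf W}^2+\lambda^{-1}\big(\|M(\vartheta)\|^2-\|\mathsf c(\vartheta)\|^2\big),\qquad
\mathsf c(\vartheta)=\mathsf C^{-1}\big(\langle M(\vartheta),\Phi(a_l)\rangle\big)_l .
\]

For $\sigma=0$ we use the Bell-polynomial recurrences of \cite{PKK} and \cite[Section 4]{ZMXS}. In dimension $r$, they evaluate $\|M(\vartheta)\|^2$ in $O(L^2K^2+LK^2rR^2)$ operations, and each $\langle M(\vartheta),\Phi(a)\rangle$ in $O(K(L+rR))$ operations. For $\sigma>0$ we have $\range E=\cE$, so the second term of $Q$ vanishes. In this case $\langle M(\vartheta),\Phi(a)\rangle$ is a weighted sum of moments of the laws $\cN(a^\top\mu_j,\|V_j^\top a\|^2+\sigma^2\|a\|^2)$, with the parameters of $\vartheta$. The univariate moment recurrence gives the same cost. Reverse-mode differentiation yields the gradient in the weights and factors at a constant multiple of these costs. This proves part 2.

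\emph{Lift.} This step occurs only when $\sigma>0$ and $r=K(R+1)$. Then $\zeta$ has at most $r$ coordinates, and $Kr\le r^2\le2m$. The matrices $\wh H$ and $\wh\Gamma$ require $O(Km^2)$ Gaussian moments, each obtained from lower ones in $O(r)$ operations by integration by parts. So $\wh F$ costs $O(m^3)$. The rows $\phi(x_i)^\top\wh F$ cost $O(Nmr)$, and the sum in \eqref{eq:lift} costs $O(Ndr)$. Covariances are returned in factored form. This proves part 1.

\emph{Global minimization.} There are boundedly many choices of ranks. For each, $Q$ is a polynomial of bounded degree in a bounded number of weights and factor entries, and its coefficients cost $O(1)$ further operations. The feasible set is the product of a simplex and $K$ balls.

By the Tarski--Seidenberg theorem \cite{BPR}, every first-order formula over the reals is equivalent to a quantifier-free one. So the statement ``this box contains a minimizer'' is a fixed Boolean combination of polynomial inequalities in the coefficients of $Q$, the bound $b$, and the corners of the box. It can be decided in $O(1)$ operations. Hence $O(\log N)$ bisections find a point within $n^{-3}$ of a minimizer. Projecting onto the convex feasible set does not increase this distance.

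On the feasible set, $Q$ has Lipschitz constant at most $C\lambda^{-1}(1+\|\wh M\|)=O_P(\sqrt n)$. The error in $Q$ is therefore at most $n^{-2}$ with high probability. The candidate with the smallest penalized value is a valid $\wh\vartheta$. Finally, $tN_0=O(N)$ if $\sigma=0$ or $d\log^2d=O(N)$, and $tN_0=O(N\log d)$ otherwise. This proves part 3.
\end{proof}

\end{document}
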